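# The Long-Run Behavior of Population Monte Carlo under Standard and Deterministic Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive importance samplers use their weights both to build estimators and to move the proposals. We study the second use for population Monte Carlo with $N$ particles, Gaussian random-walk proposals of scale $\sigma$ and multinomial resampling, in fixed dimension $d$.

First, let the target be continuous and positive on the closure of a bounded connected Lipschitz domain, and let $\sigma\to0$. Deterministic mixture weights bring the population to the target from any start in $O(1/\sigma)$ iterations, provided that $N\sigma^d/(\log N)^{3/2}\to\infty$. For a nonconstant target, standard weights and mixtures over random groups of fixed size need $\exp(c/\sigma^2)$ particles. When $\sigma^2\log N$ has a positive limit, we identify their equilibrium.

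Second, let the target be a Gaussian mixture whose means are at least a large multiple of $\sqrt{\log N}$ apart, and start the population at the target. With standard weights and unequal masses, a mode is lost after an explicit multiple of $\log N$ iterations. With deterministic mixture weights there is a phase transition. The first loss takes $e^{\Theta(N)}$ iterations if the proposals are at least as wide as the widest mode, and $N^{\theta+o(1)}$ iterations otherwise, with $\theta$ in closed form.

## 1. Introduction

Multiple importance sampling (MIS) approximates a target distribution with weighted samples from several proposals [Veach and Guibas, 1995; Owen and Zhou, 2000]. Elvira et al. [2019] classified the sampling and weighting options and compared their variances, and Mukerjee and Elvira [2022] extended that comparison. The standard scheme N1 divides the target by the proposal that generated the sample. The deterministic mixture scheme N3 divides it by the mixture of all proposals, and its variance is never larger than that of N1.

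These results treat the proposals as given. In population Monte Carlo (PMC), the weighted samples are resampled to locate the next proposals [Cappé et al., 2004], so the weights also determine the dynamics. Elvira et al. [2019, Section 7.4] attribute part of the success of N3 to a repulsion between proposals that spreads them over the modes. They also suggest partitioning the proposals to reduce the cost. Simulations support the advantage of N3 [Elvira et al., 2017], but a variance inequality does not say where the population settles or for how long it keeps a mode.

Existing theory addresses other limits or other algorithms. Douc et al. [2007] let $N\to\infty$ with the target and the kernels fixed. In that limit any valid weights reproduce the target in one iteration, and the question is how the kernel probabilities adapt. Delyon and Portier [2021] analyze a kernel method with a defensive component. Related repulsion mechanisms have been studied through mean-field limits for birth–death and ensemble Markov chain samplers [Lu et al., 2019; Clarté et al., 2022; Lindsey et al., 2022]. The N3 weight also has the form of fitness sharing in genetic algorithms [Goldberg and Richardson, 1987], for which long retention times are known in models whose niches have no internal geometry [Horn, 1993].

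In this paper, we describe the long-run behavior of PMC when one iteration cannot reach the whole target. Although all the schemes are unbiased, the number of particles that they need is polynomial in $1/\sigma$ for N3 and exponential for N1. Groups of any fixed size share the defect of N1. The repulsion in N3 also has a limit: with narrow proposals, one sample in the tail of a mode eventually takes over the population. We find the exact exponent of the time to the first loss of a mode.

Several ideas are borrowed. Our truncation of the weights follows Chatterjee and Diaconis [2018], and our contraction argument follows Birkhoff [1957] and Krause [1986]. The role of rare individuals ahead of a population is familiar from noisy fronts [Brunet et al., 2006].

Section 2 defines the algorithm. Section 3 treats connected targets and Section 4 treats separated modes. Section 5 discusses the use of the schemes, and Section 6 concludes. The proofs are in the appendices.

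## 2. Problem Statement and Background

Let $\pi$ be the target density on $\mathbb R^d$. Its scale does not affect the dynamics, so we take its normalizing constant to be $Z=1$. We write $p(g)=\int g\,dp$, $|A|$ for the volume of a set, and $B(x,r)$ for a closed Euclidean ball. The proposal with center $\mu$ is $q(x|\mu)=\mathcal N(x;\mu,\sigma^2I)$.

### 2.1. The algorithm

Fix a group size $L$ dividing $N$ and an initial distribution $p_0$. Iteration $t=0,1,\dots$ has three steps.

1. Draw centers $\mu_1,\dots,\mu_N$ independently from $p_t$, and split them into consecutive groups of size $L$.
2. Draw $X_n\sim q(\cdot|\mu_n)$ independently, and set
$$
w_n=\frac{\pi(X_n)}{L^{-1}S(X_n)},\qquad S(x)=\sum_{k\text{ in the group of }n}q(x|\mu_k).
$$
3. Set
$$
\Gamma_t=\frac1N\sum_{n=1}^Nw_n\delta_{X_n},\qquad \hat Z_t=\Gamma_t(1),\qquad p_{t+1}=\Gamma_t/\hat Z_t .
$$
If $\hat Z_t=0$, keep $p_{t+1}=p_t$.

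The choice $L=1$ is N1 and $L=N$ is N3. Intermediate values give the random partitions of Elvira et al. [2015]. For every $L$, $\hat Z_t$ is unbiased for $Z$, and $p_{t+1}(g)$ is the self-normalized estimator of $\pi(g)$.

### 2.2. Notation

The probability that a group has a center in a set of $p_t$-mass $s$ is
$$
F(s)=1-(1-s)^L .
$$
"With high probability" (whp) means with probability tending to one. The positive constants $c$ and $C$ may change between lines and depend only on quantities that are held fixed.

## 3. Connected Targets

**Assumption A.** The set $\mathcal X$ is the closure of a bounded connected Lipschitz domain. The target is continuous and positive on $\mathcal X$ and zero elsewhere. The distribution $p_0$ is supported on $\mathcal X$ and may depend on $N$. The target is fixed, $\sigma\to0$ and $N\to\infty$.

The target may have any number of local maxima.

### 3.1. The full mixture

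**Theorem 3.1.** *Under Assumption A, let $L=N$ and $N\sigma^d/(\log N)^{3/2}\to\infty$. There is a constant $C$ with the following property. For every $t\ge C/\sigma$ there is an event $E_t$, whose probability tends to one uniformly in $t$ and $p_0$, on which all weights of iteration $t$ are at most $C$. Moreover, for every measurable $g$ with $|g|\le1$,*
$$
\mathrm E\big[(\hat Z_t-1)^2;E_t\big]\le \frac CN,\qquad
\mathrm E\big[(p_{t+1}(g)-\pi(g))^2;E_t\big]\le\frac CN .
$$

***Proof:*** See Appendix B.1. ∎

The next result shows that this population size cannot be reduced by more than logarithmic factors if $Z$ is to be estimated. It also bounds the group size from below.

**Proposition 3.2.** *Under Assumption A, if $L\sigma^d(\log N)^{d/2}\to0$, then $\hat Z_t\to0$ in probability, uniformly in $t$ and $p_0$. This remains true if the groups are chosen as a function of the centers.*

***Proof:*** See Appendix B.1. ∎

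### 3.2. Standard weights and groups of fixed size

The longest of $N$ Gaussian steps has length about $\sigma\sqrt{2\log N}$. This radius determines the equilibrium.

**Theorem 3.3.** *Under Assumption A, fix $L$ and let $\sigma\sqrt{2\log N}\to r\in[0,\infty)$. Convergence of random distributions is weak convergence in probability.*

*(a) If $r>0$, there is a unique probability density $p^*$ on $\mathcal X$ satisfying*
$$
\lambda\,p^*(x)=\pi(x)\,F\big(p^*(B(x,r))\big)\tag{3.1}
$$
*for some $\lambda>0$. For any initial distributions and any $t_N\to\infty$, we have $p_{t_N}\to p^*$, and $\hat Z_{t_N}\to\lambda$ in probability.*

*(b) In (a), $p^*=\pi$ if and only if $x\mapsto\pi(B(x,r))$ is constant on $\mathcal X$. Also, $\lambda=1$ if and only if $r\ge\operatorname{diam}\mathcal X$. As $r\downarrow0$, $p^*$ concentrates on the global maximizers of $\pi$.*

*(c) If $r=0$ and $p_{t_N}\to\pi$ for some sequence $t_N$, then $p_{t_N+1}\to\pi^2/\int\pi^2$.*

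***Proof:*** See Appendix B.2. ∎

Passing to subsequences on which the radius converges gives the following consequence.

**Corollary 3.4.** *Under Assumption A, fix $L$ and let $\pi$ be nonconstant on $\mathcal X$. There is $c>0$ such that, if $N\le\exp(c/\sigma^2)$, then for no sequence $t_N\to\infty$ do both $p_{t_N}$ and $p_{t_N+1}$ converge to $\pi$.*

The mechanism is as follows. Each group estimates the whole target without bias, but almost always it reports only the part within distance $r$ of its centers. Regions near many groups are therefore counted many times, and resampling amplifies the excess. Under N3 each region is counted once.

## 4. Separated Modes

**Assumption B.** The target is
$$
\pi(x)=\sum_{i=1}^Mm_i\,\mathcal N(x;\nu_i,\Sigma_i),\qquad M\ge2,\quad m_1\ge\dots\ge m_M>0 .
$$
The masses, the positive definite covariances and $\sigma$ are fixed, $p_0=\pi$, and $N\to\infty$. The means satisfy $\min_{i\ne j}\|\nu_i-\nu_j\|\ge C_*\sqrt{\log N}$, where $C_*$ is a sufficiently large constant depending on the fixed quantities.

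A point belongs to the mode with the nearest mean. Let $T$ be the first iteration at which some mode contains no center.

### 4.1. The full mixture

Let $\tau$ be the width of the proposal relative to the widest direction of any mode:
$$
\tau^2=\frac{\sigma^2}{\max_i\lambda_{\max}(\Sigma_i)} .
$$

**Theorem 4.1.** *Under Assumption B, let $L=N$.*

*(a) If $\tau\ge1$, then $e^{cN}\le T\le e^{CN}$ whp.*

*(b) If $\tau<1$, then $\log T/\log N$ converges in probability to*
$$
\theta=1+\left(\frac{1+\tau\sqrt{2-\tau^2}}{1-\tau^2}\right)^2 .\tag{4.1}
$$

***Proof:*** See Appendix C. ∎

The exponent depends on the problem only through $\tau$. It increases from $2$ to $\infty$ as $\tau$ goes from $0$ to $1$.

The loss in (b) comes from the finite extent of the population. An infinite population distributed as $\pi$ would give bounded weights for every $\sigma$. A finite one ends about $\sqrt{2\log N}$ standard deviations from each mean. Beyond that edge, along the widest direction, the mixture decays faster than the target.

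A floor on the denominator removes the effect.

**Proposition 4.2.** *Under Assumption B, let $L=N$ and resample with the weights $\pi(X_n)/\max\{S(X_n)/N,\alpha\}$. For every $\sigma>0$ and every sufficiently small fixed $\alpha>0$, we have $T\ge e^{cN}$ whp.*

***Proof:*** See Appendix C.1. ∎

The estimators can still use the unmodified N3 weights, so $\hat Z_t$ remains unbiased.

### 4.2. Standard weights and groups of fixed size

For a probability vector $u=(u_1,\dots,u_M)$, define
$$
\Phi(u)=\sum_im_i\int_0^{u_i}\frac{F(s)}s\,ds,\qquad \lambda(u)=\sum_im_iF(u_i).
$$
Let $u^*$ maximize $\Phi$, and put $\lambda_L=\lambda(u^*)<1$. For $L=1$ this gives $\lambda_1=m_1$. For $L\ge2$, $\Phi$ is strictly concave. The optimality conditions then say that $u_i^*>0$ exactly when $Lm_i>\lambda_L$, in which case $m_iF(u_i^*)=\lambda_Lu_i^*$.

**Theorem 4.3.** *Under Assumption B, fix $L$. There is $c>0$ such that the following hold.*

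*(a) For any $t_N\to\infty$, $\sup_{t_N\le t\le N^c}|\hat Z_t-\lambda_L|\to0$ in probability.*

*(b) If $Lm_M<\lambda_L$, then $T/\log N\to1/\log\{\lambda_L/(Lm_M)\}$ in probability.*

*(c) If $Lm_M>\lambda_L$, then $T\ge N^c$ whp.*

***Proof:*** See Appendix D. ∎

### 4.3. Example

Consider two unit-variance Gaussians with masses $4/5$ and $1/5$, separated as in Assumption B. For $L\le4$ we have $u^*=(1,0)$ and $\lambda_L=4/5$. The theorems give the following times.

| Weights | Time to lose a mode |
|---|---|
| N1 | $(1+o(1))\log N/\log4$ |
| Groups of size 2 | $(1+o(1))\log N/\log2$ |
| Groups of size 3 | $(1+o(1))\log N/\log(4/3)$ |
| Groups of fixed size $L\ge5$ | at least $N^c$ |
| N3, $\sigma=1/2$ | $N^{\theta+o(1)}$, with $\theta\approx5.91$ |
| N3, $\sigma\ge1$ | $e^{\Theta(N)}$ |

## 5. Applying the Schemes

Within the settings above, the results suggest three guidelines.

First, unbiasedness does not make a weighting scheme suitable for adaptation. With local proposals and N1 weights, PMC concentrates near the highest peaks or in the heaviest modes, even when it starts from the target.

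Second, the group size should be chosen from the geometry of the target. Two separated modes need $L\ge m_1/m_2$ to avoid a loss in logarithmic time. A connected target needs $L$ of order $\sigma^{-d}$, up to powers of $\log N$, for $\hat Z_t$ to be accurate.

Third, N3 should be used with proposals at least as wide as the modes, or with a floor on the denominator of the resampling weights.

## 6. Conclusions

The choice of MIS weights determines the equilibrium of PMC and the lifetime of its modes, and the differences between the schemes can be exponential. Our results are asymptotic, in fixed dimension, and concern a single proposal scale with multinomial resampling. They do not cover the discovery of distant modes that are initially empty, or the lifetime in the boundary case $Lm_M=\lambda_L$. A logarithmic gap remains between Theorem 3.1 and Proposition 3.2.

## Appendix A: Basic Estimates

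Given the centers, the samples are independent, and those of one group have total intensity $S(x)\,dx$. Hence, for $g\ge0$, possibly depending on the centers,
$$
\mathrm E\Big[\sum_{n\text{ in the group}}\frac{\pi(X_n)g(X_n)}{S(X_n)}\,\Big|\,\text{centers}\Big]=\int_{S>0}\pi g .\tag{A.1}
$$
The quantity $\Gamma_t(g)$ is the average of these sums over the groups.

**Lemma A.1.** *Let $L=N$ and condition on the centers.*

*(i) If $S\ge s$ on a bounded set $A$, then $\Pr\{\Gamma_t(A)<\frac12|A|\inf_A\pi\}\le e^{-s|A|/8}$.*

*(ii) If $\pi\le\beta S$ on $A$, then $\Pr\{\Gamma_t(A)<\frac12\pi(A)\}\le e^{-\pi(A)/(8\beta)}$, and $\Pr\{\Gamma_t(A)\ge z\}\le e^{-z/(6\beta)}$ for $z\ge2$.*

***Proof:*** The variables $s1_A(X_n)/S(X_n)$ are independent and lie in $[0,1]$, and their means sum to $s|A|$. The multiplicative Chernoff bound gives (i). For (ii), apply the Chernoff bounds to $1_A(X_n)\pi(X_n)/(\beta S(X_n))$, whose means sum to $\pi(A)/\beta\le1/\beta$. ∎

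Part (i) needs no upper bound on $S$. A covered set receives its share of the weight however many other centers there are. This is the form of repulsion used below.

## Appendix B: Proofs for Connected Targets

We use three standard properties of $\mathcal X$. Its boundary has volume zero. We have $|\mathcal X\cap B(x,s)|\ge cs^d$ for $x\in\mathcal X$ and $s\le1$. Any $x,y\in\mathcal X$ are joined within $\mathcal X$ by a path of length at most $C\|x-y\|$.

### B.1. Proofs of Proposition 3.2 and Theorem 3.1

Let $\varrho=C\sigma\sqrt{\log N}$, with $C$ so large that all $N$ steps $\|X_n-\mu_n\|$ of an iteration are at most $\varrho$, except with probability $N^{-2}$.

***Proof of Proposition 3.2.*** By (A.1), the samples within $\varrho$ of a center of their group contribute at most $CL\varrho^d=o(1)$ to $\mathrm E\hat Z_t$. There are no other samples whp. ∎

***Proof of Theorem 3.1.*** Take a maximal $\sigma$-separated set $\{z_i\}\subset\mathcal X$, and call the sets $\mathcal X\cap B(z_i,\sigma)$ *cells*. There are at most $C\sigma^{-d}$ cells, and they cover $\mathcal X$. Two cells are *neighbors* if $\|z_i-z_j\|\le3\sigma$, including $i=j$. The graph distance between two cells is at most $C(1+\|z_i-z_j\|/\sigma)$, so the graph has diameter $k\le C/\sigma$.

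Choose $c_0>0$ with $c_0\sigma^d\le\frac12|A|\min_{\mathcal X}\pi$ for all cells $A$. The hypothesis allows us to choose $W$ such that
$$
W/\sqrt{\log N}\to\infty,\qquad N\sigma^d/(W\log N)\to\infty .
$$
A cell $A$ is *occupied* at time $t$ if $p_t(A)\ge c_0\sigma^d/W$. For large $N$, every $p_0$ has an occupied cell. Let $V_t$ be the union of the neighbors of occupied cells. Let $U_t$ be the set of points of $\mathcal X\setminus V_t$ within $\varrho$ of a center of iteration $t$.

Call iteration $t$ *regular* if:

1. all its steps are at most $\varrho$;
2. $\Gamma_t(A)\ge c_0\sigma^d$ for each neighbor $A$ of an occupied cell;
3. $\hat Z_t\le W$.

After a regular iteration, all those neighbors are occupied. Let $\zeta$ be the first iteration that is not regular.

An occupied cell receives at least $c_0N\sigma^d/(2W)$ centers, except with probability $e^{-cN\sigma^d/W}$. If all occupied cells do, then $S\ge cN/W$ on $V_t$. Lemma A.1 then gives condition 2 and $\Gamma_t(V_t)\le2$. The total exceptional probability in an iteration is smaller than any fixed power of $1/N$.

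Under condition 1, $\hat Z_t=\Gamma_t(V_t)+\Gamma_t(U_t)$. Since $k\le CN$, (A.1) and Markov's inequality give
$$
\Pr(\zeta<k)\le o(1)+\frac1{W-2}\,\mathrm E\sum_{t\le\zeta,\ t<k}\pi(U_t).\tag{B.1}
$$

Fix $x\in\mathcal X$. Whenever $t\le\zeta$ and $x\in U_t$, select a cell $A$ containing a center within $\varrho$ of $x$. That center alone gives $S\ge c\sigma^{-d}$ on $A$. By Lemma A.1(i), $\Gamma_t(A)\ge c_0\sigma^d$ with conditional probability at least $c$. The expected number of such trials up to the first success is therefore bounded.

After a success at a time $t<\zeta$, the cell $A$ is occupied. After $C\varrho/\sigma$ further regular iterations, $x$ belongs to $V_t$, and it stays there through time $\zeta$. Thus
$$
\mathrm E\,\#\{t\le\zeta:x\in U_t\}\le C\sqrt{\log N}.
$$
Integrating against $\pi$ shows that (B.1) tends to zero.

Hence all cells are occupied at time $k$ whp. Then $V_k=\mathcal X$, so whp $\hat Z_k\le2$ and $p_{k+1}(A)\ge c_0\sigma^d/2$ for all cells. At iteration $k+1$ we therefore have $S\ge cN$ on $\mathcal X$ whp. All bounds are uniform in $p_0$, so by the Markov property the same holds at each $t\ge k+1$.

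Let $E_t$ be the event that $S\ge cN$ on $\mathcal X$ at iteration $t$. It is determined by the centers, and on it $w_n\le C$. Given such centers, $\Gamma_t(g)$ has mean $\pi(g)$ and variance at most $C/N$. The identity
$$
p_{t+1}(g)-\pi(g)=\Gamma_t(g)-\pi(g)+p_{t+1}(g)(1-\hat Z_t)
$$
completes the proof. ∎

### B.2. Proof of Theorem 3.3

For $r>0$ and a distribution $p$ on $\mathcal X$, define
$$
\Lambda(p)=\int\pi(x)F(p(B(x,r)))\,dx,\qquad Gp(x)=\frac{\pi(x)F(p(B(x,r)))}{\Lambda(p)} .
$$
Since $F(s)\ge s$, we have $1\ge\Lambda(p)\ge\int\pi(B(y,r))\,p(dy)\ge c$. Both $\Lambda$ and $G$ are weakly continuous, because $p(\partial B(x,r))=0$ for almost every $x$.

**Proposition B.1.** *Let $r>0$ and condition on $p_t=p$. Then $\Gamma_t(g)-\Lambda(p)\,Gp(g)\to0$ in probability, uniformly in $p$ and in $g$ with $|g|\le1$.*

***Proof:*** Let $D(x)$ be the distance from $x$ to the nearest center of the relevant group, and fix $\eta\in(0,r)$. We split the samples according to $D$.

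The samples of one group with $D\le r-\eta$ contribute at most
$$
C\sigma^dN^{-1}e^{(r-\eta)^2/(2\sigma^2)}=o(1)
$$
to $\hat Z_t$. The groups are independent, so the contribution of all such samples to $\Gamma_t(g)$ has variance $o(1)$. By (A.1), its mean is
$$
\int\pi(x)g(x)F(p(B(x,r-\eta)))\,dx=\Lambda(p)\,Gp(g)+O(\eta).
$$

The set $\{r-\eta<D\le r+\eta\}$ lies in $L$ annuli, so its samples contribute $O(\eta)$ in absolute expectation. No step exceeds $r+\eta$ whp. Let $\eta\to0$. ∎

**Proposition B.2.** *The map $G$ has a unique fixed point $p^*$, and $G^kp\to p^*$ uniformly in $p$. The density $p^*$ is bounded below on $\mathcal X$.*

***Proof:*** Let $v_k$ be the density of $G^kp$ with respect to $\pi$. Then
$$
(G^kp)(B(x,r))\le v_{k+1}(x)\le C.
$$
Any two points of $\mathcal X$ are joined by a chain with a bounded number of steps of length at most $r/3$. Hence some iterate, of order $k_0$, of the kernel $1\{\|x-y\|\le r\}$ with respect to $\pi$ lies between two positive constants. For $k\ge k_0$ this gives $c\le v_k\le C$ and $(G^kp)(B(x,r))\ge s_0>0$ on $\mathcal X$, uniformly in $p$.

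Consider Hilbert's distance $\log\sup(v/v')-\log\inf(v/v')$. For $L=1$, $G^{k_0}$ is a normalized integral operator whose kernel lies between positive constants. Such an operator contracts this distance by a fixed factor below one [Birkhoff, 1957].

For $L\ge2$, strict concavity gives $sF'(s)/F(s)\le\gamma<1$ on $[s_0,1]$. Take two iterates of order at least $k_0$, and let $\alpha$ and $\beta$ be the infimum and supremum of their ratio. Both are probability densities, so $\alpha\le1\le\beta$. Their ball masses have ratio in $[\alpha,\beta]$. After applying $F$, the ratio is in $[\alpha^\gamma,\beta^\gamma]$. Normalization does not change Hilbert's distance, so $G$ contracts it by $\gamma$.

In both cases, the nested compact images under $G^k$ of the set of all distributions shrink to one point. That point is the unique fixed point. ∎

***Proof of (a).*** The distributions on $\mathcal X$ form a compact space in the bounded Lipschitz metric $d_{BL}$, so $G$ is uniformly continuous. Apply Proposition B.1 to a finite net of Lipschitz functions. By induction, $d_{BL}(p_{t+k},G^kp_t)\to0$ in probability for each fixed $k$, uniformly in $p_t$. Take $t=t_N-k$, and then let $k\to\infty$ using Proposition B.2. This gives $p_{t_N}\to p^*$. Proposition B.1 with $g=1$ gives $\hat Z_{t_N}\to\Lambda(p^*)=\lambda$. ∎

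***Proof of (b).*** The first claim follows from (3.1), uniqueness, and the injectivity of $F$. Next, $\lambda=1$ exactly when $p^*(B(x,r))=1$ for all $x\in\mathcal X$. Since $p^*$ has full support, this means $r\ge\operatorname{diam}\mathcal X$.

Now let $r\to0$ and put $b_r=|B(0,r)|$. From $F(s)\le Ls$ and uniform continuity,
$$
\lambda\le Lb_r\{p^*(\pi)+o(1)\}.\tag{B.2}
$$
Fix a small $\eta>0$ and a ball in $\mathcal X$ on which $\pi\ge\max\pi-\eta$. The set $\{x:p^*(B(x,r))>\eta\}$ is covered by at most $1/\eta$ balls of radius $2r$. For small $r$, the fixed ball therefore contains a ball $O$ that avoids this set and whose radius does not depend on $r$. For $x\in O$,
$$
\lambda p^*(x)\ge\frac{F(\eta)}\eta(\max\pi-\eta)\int_{O\cap B(x,r)}p^*(y)\,dy .
$$
Divide by $p^*(x)$, integrate over $O$, and use $p^*(y)/p^*(x)+p^*(x)/p^*(y)\ge2$. We obtain
$$
\lambda\ge(1-o(1))\,b_r\,\frac{F(\eta)}\eta(\max\pi-\eta).
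$$
Since $F(\eta)/\eta\to L$ as $\eta\to0$, comparison with (B.2) gives $p^*(\pi)\to\max\pi$. ∎

***Proof of (c).*** It suffices to condition on $p_t=p$ for a deterministic sequence $p\to\pi$. The variables $a_n=\exp\{\|X_n-\mu_n\|^2/(2\sigma^2)\}$ are independent of the centers and of each other, and
$$
\Pr(a_n>x)\asymp x^{-1}(\log x)^{d/2-1}\qquad(x\to\infty).
$$
Their maximum is $O_P(N(\log N)^{d/2-1})$. Truncation at $\sqrt N$ and Chebyshev's inequality show that their sum is at least $cN(\log N)^{d/2}$ whp. Hence the normalized values $\bar a_n$ satisfy $\max\bar a_n\to0$ in probability.

The weights are proportional to $\bar a_n\pi(X_n)\chi_n$, where $\chi_n=q(X_n|\mu_n)/S(X_n)\le1$. The longest step tends to zero in probability. Fix a continuous $g$ and $\eta>0$.

For centers farther than $\eta$ from the boundary and from the rest of their group, $\chi_n\to1$ and $(\pi g)(X_n)-(\pi g)(\mu_n)\to0$ uniformly. The remaining centers have an expected $\bar a$-mass whose upper limit vanishes as $\eta\to0$, because $p\to\pi$.

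Finally, given $\bar a$, the sum $\sum\bar a_n(\pi g)(\mu_n)$ has mean $p(\pi g)\to\int\pi^2g$ and variance at most $C\max\bar a_n$. Dividing by the case $g=1$ proves the claim. ∎

## Appendix C: Lifetime of the Modes under N3

### C.1. Proofs of Theorem 4.1(a) and Proposition 4.2

For each $i$, consider the $2^d$ axis-parallel unit cubes with a vertex at $\nu_i$. Each has target mass at least a constant $\gamma>0$. Suppose that $p_t(A)\ge\gamma/4$ for all these cubes, as holds at $t=0$. Except with probability $e^{-cN}$, each cube receives at least $\gamma N/8$ centers.

Given $x$ and $i$, one of the cubes satisfies $\langle\mu-\nu_i,x-\nu_i\rangle\ge0$ for all its points $\mu$. If $\tau\ge1$, then for those points
$$
q(x|\mu)\ge ce^{-\|x-\nu_i\|^2/(2\sigma^2)}\ge c\,\mathcal N(x;\nu_i,\Sigma_i).
$$
Thus $S\ge cN\pi$ everywhere. By Lemma A.1(ii), $\hat Z_t\le2$ and $\Gamma_t(A)\ge\gamma/2$ for all the cubes, except with probability $e^{-cN}$. The supposition then holds at $t+1$, and a union bound gives the lower bound on $T$.

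At every iteration some mode has $p_t$-mass at most $1/2$. It receives no center with probability at least $2^{-N}$, which gives the upper bound.

For Proposition 4.2, the same supposition gives $S\ge c_1N$ on the cubes, for any $\sigma$. If $\alpha\le c_1$, the floor does not change the weights there. Everywhere, the modified weights are at most $C/\alpha$, and their average has mean at most one. The same Chernoff bounds and induction apply. ∎

### C.2. The split model

For the remaining proofs, place each mode on its own copy of $\mathbb R^d$, and let each proposal stay on the copy of its center. On copy $i$, use the coordinates $\Sigma_i^{-1/2}(x-\nu_i)$, with Euclidean norm $|\cdot|$. This change of coordinates leaves the weights unchanged. On each copy,
$$
\pi(x)\asymp e^{-|x|^2/2},\qquad q(x|\mu)\ge c\,e^{-|x-\mu|^2/(2\tau^2)} .\tag{C.1}
$$
On the copy of a widest mode there is a unit vector $e$ such that
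$$
q(x|\mu)\le C\exp\{-\langle x-\mu,e\rangle^2/(2\tau^2)\}.\tag{C.2}
$$
Put $R=\sqrt{2\log N}$. A set such as $\{|x|\le y\}$ includes the corresponding ball in every copy. Uniformly for bounded $a\ge0$, we have $\pi(|x|\ge aR)\le N^{-a^2+o(1)}$. From now on, *cubes* are unit lattice cubes.

**Proposition C.1.** *Fix $A,B>0$. Suppose that in the split model, whp, all centers up to iteration $N^A$ satisfy $|\mu|\le BR$. If $C_*$ is large enough, the split and original models can be coupled so that, whp, they have the same centers and mode labels up to that iteration, and their values of $\hat Z_t$ agree up to a uniform factor $1+o(1)$.*

***Proof:*** Couple the initial draws through their mixture labels, and use the same Gaussian steps. Whp, all split-model centers and samples up to iteration $N^A$ are within $CR$ of their own mean. At such a sample, its own target component and its own proposal are at least $N^{-C}$. For large $C_*$, the terms from the other modes sum to at most $N^{C-cC_*^2}$.

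So, while the centers agree, the weights agree up to a factor $1+O(N^{-A-2})$. The next $N$ centers can then be coupled with failure probability $O(N^{-A-1})$. Sum over the iterations. ∎

In the rest of this appendix we work in the split model, with $L=N$ and $\tau<1$. Define
$$
a(\rho,\beta)=\frac{\rho+\tau\sqrt{\rho^2+(1-\tau^2)\beta}}{1-\tau^2},
$$
which is the larger root of
$$
(a-\rho)^2=\tau^2(a^2+\beta).\tag{C.3}
$$
Then $\theta=1+a(1,1)^2$. Direct calculation gives, for $\rho,\beta\ge0$,
$$
a(\rho,\beta)\ge\frac\rho{1-\tau},\qquad
\frac{\partial}{\partial\beta}a(1,\beta)^2\le\frac\tau{1-\tau}\le\frac1{(1-\tau)^2}.\tag{C.4}
$$

### C.3. Lower bound on the lifetime

A large weight thins the rest of the population, which makes another large weight more likely. We must show that such cascades do not shorten the lifetime.

Fix a small $\eta>0$, and set
$$
\kappa=1+(1-\tau)^{-2},\qquad\epsilon=\eta/(4\kappa),\qquad\delta=\sqrt\eta/R .
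$$
Say that the centers have *deficit at most $\ell$* if each cube meeting $\{|x|\le\sqrt{1-\ell}\,R\}$ contains at least $N^\epsilon$ of them.

**Proposition C.2.** *Given centers with deficit at most $\ell\in[\eta,1-\eta]$, uniformly in the centers, $\ell$ and $b\in[2\epsilon,1]$,*
$$
\Pr(\hat Z_t\ge N^b)\le N^{-b-a(\sqrt{1-\ell},\,b-\epsilon)^2+o(1)} .
$$

***Proof:*** Put $\rho=\sqrt{1-\ell}$ and $U=\{\pi>N^{b-\epsilon}S\}$. A point with $|x|=aR$ has a center within distance $(a-\rho)_+R+\sqrt d$. By (C.1), for large $N$, $x\in U$ implies $a>\rho$ and
$$
(a-\rho+\sqrt d/R)^2\ge\tau^2\{a^2+b-\epsilon-o(1)\}.
$$
By (C.3), this forces $a\ge a(\rho,b-\epsilon)-o(1)$. Hence $\pi(U)\le N^{-a(\rho,b-\epsilon)^2+o(1)}$.

Markov's inequality gives $\Pr\{\Gamma_t(U)\ge N^b/2\}\le2N^{-b}\pi(U)$. Lemma A.1(ii) gives $\Pr\{\Gamma_t(U^c)\ge N^b/2\}\le e^{-N^\epsilon/12}$. ∎

**Proposition C.3.** *For every $\theta'<\theta$, $T>N^{\theta'}$ whp.*

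***Proof:*** Write $\hat Z_t=N^{b_t}$, and define
$$
\ell_0=\eta,\qquad\ell_{t+1}=\max\{\eta,\ \ell_t-\delta,\ b_t+2\epsilon\}.
$$
Let $\zeta$ be the first $t$ at which either $\ell_t>1-\eta$ or the centers fail to have deficit at most $\ell_t$. Then $T\ge\zeta$.

*Coverage.* The initial centers have deficit at most $\eta$, except with probability $e^{-N^{\epsilon/2}}$.

Suppose that $t<\zeta$. Reducing the deficit by $\delta$ increases the radius of the ball by at most one. Every cube $A$ meeting this larger ball thus has $S\ge cN^\epsilon$. By Lemma A.1(i), all these cubes have $\Gamma_t(A)\ge\frac12\inf_A\pi$, except with probability $CR^de^{-cN^\epsilon}$.

If $\ell_{t+1}\le1-\eta$, they include all cubes meeting the ball for $\ell_{t+1}$. For the latter cubes,
$$
Np_{t+1}(A)\ge N^{\ell_{t+1}-b_t-o(1)}\ge N^{2\epsilon-o(1)} .
$$
A binomial Chernoff bound now gives, for large $N$,
$$
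\Pr(\zeta\le t,\ \ell_\zeta\le1-\eta)\le(t+1)e^{-N^{\epsilon/2}}.\tag{C.5}
$$

*Large weights.* Let $Y_t=N^{\kappa\min(\ell_t,1)}1\{\ell_t>\eta\}$. For $t<\zeta$,
$$
Y_{t+1}\le N^{-\kappa\delta}Y_t+J_t,\qquad
J_t=N^{\kappa\min(b_t+2\epsilon,1)}1\{b_t>\eta-2\epsilon\},
$$
and $N^{-\kappa\delta}\to0$. Condition on the history up to the centers of iteration $t$. Divide $[\eta-2\epsilon,1]$ into intervals of length at most $\epsilon$, include all values $b_t>1$ in the last one, and apply Proposition C.2. This gives
$$
\log_N\mathrm EJ_t\le\tfrac34\eta+o(1)+\max_{\eta-2\epsilon\le b\le1}\Big\{(\kappa-1)b-a\big(\sqrt{1-\ell_t},b-\epsilon\big)^2\Big\}.
$$

If $\ell_t>\eta$, the first inequality in (C.4) bounds the maximum by $(\kappa-1)\ell_t$. Hence $\mathrm EJ_t\le N^{-\eta/4+o(1)}Y_t$.

If $\ell_t=\eta$, the expression in braces is $(\kappa-1)b-a(1,b)^2+O(\eta)$. By the second inequality in (C.4), the main term is largest at $b=1$, where it equals $\kappa-\theta$.

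In both cases, for large $N$, the conditional mean of $Y_{t+1}$ is at most $Y_t+N^{\kappa-\theta+O(\eta)}$. Since $Y_0=0$,
$$
\Pr(\zeta\le t,\ \ell_\zeta>1-\eta)\le N^{-\kappa(1-\eta)}\,\mathrm EY_{t\wedge\zeta}\le tN^{-\theta+O(\eta)} .
$$
Combine this with (C.5) and take $\eta$ small. ∎

### C.4. Upper bound on the lifetime

We first show that the population returns quickly to the core of some mode. Let $h=\tau R/4$ and $y_0=16(\theta+3)R/\tau$. Call $p_t$ *confined* if $p_t(|x|\le y_0)\ge1/2$.

**Proposition C.4.** *Whp, for all $t\le N^{\theta+1}$, $p_t$ is confined and all centers satisfy $|\mu|\le y_0$. Moreover, there is a constant $k$ such that, uniformly over confined $p_t$, $\hat Z_{t+k}\ge c$ with conditional probability $1-o(1)$.*

***Proof:*** Suppose that $p_t(|x|\le y)\ge1/2$ with $y\le y_0$. Some cube meeting this set has mass at least $cR^{-d}$. It receives at least $\sqrt N$ centers, except with probability $e^{-\sqrt N}$.

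Within distance $h+C$ of that cube there is a unit ball contained in $\{|x|\le\max(y-h,1)\}$. By (C.1), $S\ge N^{1/2-1/16-o(1)}$ on this ball. Lemma A.1(i) gives
$$
\hat Z_t\ge c\,e^{-(y-h)_+^2/2}\tag{C.6}
$$
on an event $E$ of probability at least $1-e^{-N^{1/4}}$. If $y\ge h$, then (A.1) and the Gaussian tail bound yield
$$
\mathrm E\big[p_{t+1}(|x|>y-h/2);E\big]\le CR^de^{-\{(y-h/2)^2-(y-h)^2\}/2}\le CR^de^{-hy/8}.\tag{C.7}
$$

For $y=y_0$, the right side is $CR^dN^{-\theta-3}$. The first claim holds at $t=0$ because $p_0=\pi$. It follows for all $t\le N^{\theta+1}$ by Markov's inequality and a union bound over the centers and iterations.

For every $y\ge h$, (C.7) tends to zero. Thus $y$ can be reduced by $h/2$ at each iteration with probability $1-o(1)$. After a bounded number of iterations $y\le h$, and (C.6) gives the second claim. ∎

**Proposition C.5.** *For every $\theta'>\theta$, $T\le N^{\theta'}$ whp.*

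***Proof:*** We may assume that $\theta'<\theta+1$. Fix a small $\epsilon>0$, put $a=a(1+\epsilon,1+2\epsilon)$, and let $x^*=aRe$ on the widest copy. Start from a confined $p_t$, so that $\hat Z_{t+k}\ge c$ whp. Consider the centers of iteration $t+k+1$. For $g\ge0$, (A.1) gives
$$
\mathrm E\Big[\sum_ng(\mu_n);\ \hat Z_{t+k}\ge c\Big]\le CN\pi(g).\tag{C.8}
$$
Taking $g=1\{|\mu|>(1+\epsilon)R\}$ shows that all centers lie in $\{|\mu|\le(1+\epsilon)R\}$ whp.

Next take $g(\mu)=q(x^*|\mu)1\{|\mu|\le(1+\epsilon)R\}$. By (C.2), the right side of (C.8) is at most
$$
N^{1+o(1)}\max_{v\le1+\epsilon}N^{-v^2-(a-v)^2/\tau^2}.
$$
The maximum is attained at $v=1+\epsilon$, since (C.4) gives $a/(1+\tau^2)\ge1+\epsilon$. By (C.3), the bound equals $N^{1-(1+\epsilon)^2+o(1)}N^{-a^2-1-2\epsilon}$. Markov's inequality gives, whp,
$$
S(x^*)\le N^{-a^2-1-2\epsilon}.
$$

Condition on centers with these two properties. If the widest copy is empty, a mode is already lost. Otherwise, $\pi/S$ is at most $C$ at a center of that copy and at least $cN^{1+2\epsilon}$ at $x^*$. On the segment between them there is a point $x^\circ$, with $|x^\circ|\le aR$, where $\pi/S=N^{1+\epsilon}$.

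Both $\log\pi$ and $\log S$ are $O(R)$-Lipschitz on $B(x^\circ,1)$, because all centers of this copy are within distance $O(R)$. Throughout that ball, therefore,
$$
\pi/S=N^{1+\epsilon+o(1)},\qquad S\ge N^{-a^2-1-\epsilon-o(1)} .
$$
Some sample falls in the ball with probability at least
$$
1-\exp\Big(-\int_{B(x^\circ,1)}S\Big)\ge N^{-a^2-1-\epsilon-o(1)} .
$$
Independently, the other copies have total $\Gamma$-mass at most $2$ with probability at least $1/2$. If both events occur, the expected number of new centers on the other copies is at most $N^{-\epsilon+o(1)}$, so they are all lost whp.

Thus, from any confined state, a mode is lost within $k+2$ iterations with probability at least $N^{-a^2-1-\epsilon-o(1)}$. Choose $\epsilon$ so that $a^2+1+\epsilon<\theta'$, and apply this bound to successive blocks of $k+3$ iterations. The probability of remaining confined without a loss up to $N^{\theta'}$ tends to zero. Proposition C.4 completes the proof. ∎

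***Proof of Theorem 4.1(b).*** Propositions C.3 and C.5 prove the claim in the split model. Propositions C.1 and C.4 transfer it to $\mathbb R^d$. ∎

## Appendix D: Proof of Theorem 4.3

We work in the split model. Let $1_i$ be the indicator of copy $i$, and let $u_{t,i}=p_t(1_i)$.

*One iteration.* Choose $\delta\in(0,1)$ so small that $H(x)=e^{\delta|x|^2/\tau^2}$ satisfies $\pi(H)<\infty$ and $\int(\pi H)^{1+\delta}H<\infty$. By (C.1), $q(x|\mu)^{-\delta}\le CH(x)H(\mu)$ on each copy.

Let $g$ be $1_i$ or $H1_i$. The sum in (A.1) has mean $F(u_{t,i})\pi(g)$ given $p_t$. Since $S\ge q(\cdot|\mu_n)$, its moment of order $1+\delta$ is at most $Cp_t(H1_i)$. For independent centered variables, $\mathrm E|\sum\xi_j|^{1+\delta}\le2\sum\mathrm E|\xi_j|^{1+\delta}$ [von Bahr and Esseen, 1965]. Applying this to the groups gives
$$
\Pr\big\{|\Gamma_t(g)-F(u_{t,i})\pi(g)|>z\,\big|\,p_t\big\}\le C\,p_t(H1_i)\,z^{-1-\delta}N^{-\delta}.\tag{D.1}
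$$

Take $z=N^{-\delta/4}$, and note that $\lambda(u)\ge m_M$. By induction and a union bound, whp and for all $t\le N^{\delta/4}$, we have $p_t(H)\le C_1:=4\pi(H)/m_M$ and
$$
\hat Z_t=\lambda(u_t)+O(z),\qquad u_{t+1,i}=\frac{m_iF(u_{t,i})}{\lambda(u_t)}+O(z).\tag{D.2}
$$
The bound on $p_t(H)$ also shows that all centers in this period lie in $\{|\mu|\le CR\}$ whp. Proposition C.1 therefore applies.

*The limiting recursion.* Let $u_i'=m_iF(u_i)/\lambda(u)$. The function $v\mapsto\int_0^{e^v}F(s)s^{-1}ds$ is convex, since its derivative $F(e^v)$ increases. Hence
$$
\Phi(u')-\Phi(u)\ge\sum_im_iF(u_i)\log\frac{u_i'}{u_i}=\lambda(u)\,\mathrm{KL}(u'\|u).\tag{D.3}
$$
We claim that $\Phi$ tends to its maximum $\Phi^*$ along the orbit from $u_0=m$. For $L=1$ this follows from the explicit solution $u_{t,i}\propto m_i^{t+1}$.

For $L\ge2$, strict concavity allows at most one fixed point with each support. By (D.3), the increments of the orbit vanish and its limit points are fixed points. It therefore converges to a fixed point $u^\circ$. If $u^\circ\ne u^*$, the optimality conditions fail, so some $i$ has $u_i^\circ=0$ and $Lm_i>\lambda(u^\circ)$. That coordinate is positive along the orbit and would eventually grow geometrically, a contradiction.

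The fixed points give finitely many values of $\Phi$. For small $\gamma>0$, the recursion thus raises $\Phi$ by at least a positive constant on the compact set $\{\Phi^*-\gamma\le\Phi\le\Phi^*-\gamma/2\}$, and it never lowers $\Phi$. Consequently, for large $N$, the perturbed recursion (D.2) enters $\{\Phi\ge\Phi^*-\gamma\}$ by a fixed time $t_0$ and stays there.

As $\gamma\to0$, this set shrinks to the maximizers, on which $\lambda(u)=\lambda_L$. This proves (a). If $Lm_M>\lambda_L$, all coordinates of $u^*$ are positive, so all $u_{t,i}$ stay bounded below. This proves (c).

*Upper bound in (b).* Put $\vartheta=Lm_M/\lambda_L<1$. Since $F(s)\le Ls$, the process
$$
(Lm_M)^{-t}\,u_{t,M}\prod_{s<t}\hat Z_s
$$
is a nonnegative supermartingale. It stays below $\log N$ whp. Together with the bounds on $\hat Z_s$ above, this shows that, for each $\eta>0$, whp
$$
u_{t,M}\le C(\vartheta+\eta)^t\log N\qquad(t\le N^{\delta/4}).
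$$
Thus $Nu_{t,M}\to0$ in probability at $t=\lceil A\log N\rceil$ for any $A>1/\log(1/\vartheta)$. Mode $M$ then receives no center whp.

*Lower bound in (b).* At a maximizer, $m_iF(u_i^*)/u_i^*\ge Lm_M$ for every $i$, where $F(s)/s$ is read as $L$ at $s=0$. Fix small $\eta,\epsilon>0$. Suppose that, for every $i$,
$$
Nu_{t,i}\ge N^\epsilon,\qquad p_t(H1_i)\le C_1u_{t,i}.
$$
Both conditions hold at $t=0$. Apply (D.1) with $z=\eta u_{t,i}$, for which the exceptional probability is $O(N^{-\epsilon\delta})$. Outside the exceptional event,
$$
\frac{p_{t+1}(H1_i)}{u_{t+1,i}}\le\frac{\pi(H)+\eta}{m_M-\eta}\le C_1 ,
$$
so the second condition is preserved.

On the event where (D.2) holds, and with $\gamma$ small, we also get $u_{t+1,i}\ge(\vartheta-O(\eta))u_{t,i}$ for $t\ge t_0$. For $t<t_0$ we get $u_{t+1,i}\ge cu_{t,i}$. By induction, whp all $Nu_{t,i}$ exceed $N^\epsilon$ up to time
$$
\frac{(1-\epsilon-o(1))\log N}{\log\{1/(\vartheta-O(\eta))\}} .
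$$
No mode is empty during this period whp. Letting $\eta,\epsilon\to0$ completes the proof. ∎
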